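\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage[nocompress]{cite}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{assumption}{\textbf{Assumption}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\Ein}{\mathcal{E}_{0}}
\newcommand{\Ech}{\mathcal{E}_{\mathrm{ch}}}
\newcommand{\GT}{\mathcal{G}_T}

\begin{document}

\title{A Short Convergence Proof for Wireless Federated Learning with Intrinsic Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
In wireless federated learning (FL), the noise of the uplink channel can serve as a source of differential privacy. The PFELS scheme of Zhang, Guo, Fang and Gong combines this idea with random sparsification, and its main guarantee is a convergence theorem for non-convex losses and non-IID data. In this paper, we prove the convergence of PFELS under the same assumptions with two short lemmas. The key idea is to follow one random device and to bound the largest root-mean-square norm of its stochastic gradients in terms of itself. The proof has no drift recursion and no auxiliary parameter, and the resulting bound has no additive compression error. The original theorem needs a correction: as printed, it fails on a quadratic whenever the number of sampled devices is at least eight times the compression ratio. Our bound holds for all values of these two parameters, with the correct dependence of the channel error on both. We also determine exactly the values for which the printed theorem is true, and prove it for all of them.
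\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\IEEEraisesectionheading{\section{Introduction}}

\IEEEPARstart{F}{ederated} learning (FL) trains one model on data that remain spread over many devices \cite{mcmahan}. In every round, a few devices run stochastic gradient descent (SGD) from the current model, and a server averages their updates. At the wireless edge, the channel itself can compute this average \cite{yang}, and its noise can provide differential privacy (DP) \cite{liu}. Zhang et al.~\cite{zhang} built on these ideas in private federated edge learning with sparsification (PFELS), where each of $r$ sampled devices transmits the same random fraction $p$ of the coordinates of its update.

The main theorem on PFELS \cite[Theorem~4]{zhang} bounds the average squared gradient norm by the sum of an optimization error, a compression error and a privacy error. Its proof regards the sparsified update as a perturbation of the full update. It splits the change of the loss into several terms, balances them with a free parameter, and controls the drift of the local models by unrolling a recursion. This takes four lemmas and a further calculation to combine them.

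A simpler proof faces one obstacle: the theorem is false in the generality in which it is printed. Its privacy error decays as $r^{-3}$, while the true order is $r^{-2}$. Its statement also omits the condition $p\geq 2/3$, which its proof uses. We therefore prove a corrected theorem, and we recover the printed one wherever it is true.

In this paper, we rely on two observations. First, the random mask multiplies the linear and the quadratic term of the smoothness inequality by the same factor $p$. No compression error arises, and convexity reduces what remains to a single random device. Second, the drift, the bias and the second moment of that device's update are all controlled by one number $M$, the largest root-mean-square norm of its stochastic gradients in the round. One triangle inequality bounds $M$.

Our contributions are the following.
\begin{itemize}
\item We give a short, self-contained proof that PFELS converges for all $r$ and $p$, under the original assumptions and for every originally allowed learning rate (Theorem~\ref{thm:main}). The whole proof is in Section~\ref{sec:proof}.
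\item This proof gives the printed bound, with its constants, when $r\leq 7.6p$. It gives the printed bound with $r^{-2}$ in place of $r^{-3}$ for every $r$ when $p\geq1/7$. In both cases the compression error can be deleted.
\item We show that the printed bound fails when $r\geq 8p$, and we locate the exact threshold between $7.6p$ and $8p$ (Theorem~\ref{thm:range}). Only this last refinement uses the appendix.
\end{itemize}

\section{Related Work}

To analyze local SGD, one must bound the drift of the local models. Stich~\cite{stich} did so directly by assuming a uniform bound on the second moment of the stochastic gradients. Without that assumption, Karimireddy et al.~\cite{karimireddy} and Reddi et al.~\cite{reddi} unrolled a recursion for the squared drift, which is also the route of \cite{zhang}. Wang et al.~\cite{fednova} instead bounded the sum of squared drifts by a small multiple of itself plus noise and dissimilarity terms. This is the closest precedent for our Lemma~\ref{lem:local}, and such absorption arguments are classical for differential equations. We apply absorption to the unsquared norm of the stochastic gradient, so that one inequality replaces the separate estimates of drift, bias and second moment. More recently, Wang et al.~\cite{abc} treated partial participation under weaker noise and heterogeneity conditions, using separate lemmas for sampling error, drift and dissimilarity. They obtain a linear speedup in $r$ for the optimization error, which is claimed neither in \cite{zhang} nor here.

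Random masks have also been studied before. Hu et al.~\cite{hu} combined sparsified updates with Gaussian noise in private FL. Tenison et al.~\cite{tenison} analyzed federated averaging with an independent mask. They used the recursion of \cite{reddi} and dropped the mask from the quadratic term, so their learning rate shrinks with the retention probability. Taking the exact expectation over the mask, as we do, is standard in randomized coordinate descent \cite{richtarik}. Zhu and Blaschko~\cite{zhu} observed for centralized noisy SGD that random sparsification reduces progress and noise by the same factor. Our Lemma~\ref{lem:reduce} applies this observation to PFELS, together with the usual telescoping argument for non-convex SGD \cite{ghadimi}.

\section{Preliminaries}

\begin{table}[t]
\caption{Symbols used throughout.}\label{tab:notation}
\centering
\begin{tabular}{cl}
\toprule
Symbol & Meaning\\
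\midrule
$N$, $r$ & Numbers of all devices and of sampled devices\\
$d$, $k$ & Numbers of all and of transmitted coordinates\\
$p$, $\lambda_k$ & Compression ratio $k/d$, and $1-p$\\
$T$, $\tau$ & Numbers of rounds and of local steps\\
$\eta$, $a$ & Learning rate, and $a=\eta\tau L$\\
$\sigma_0^2$, $\beta^t$ & Channel noise variance, alignment coefficient\\
$\E_t$ & Expectation given the history before round $t$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Federated Learning}

The devices minimize $f=\frac1N\sum_{i=1}^N f_i$ over $\mathbb{R}^d$, starting from a fixed $\bt^0$. Table~\ref{tab:notation} lists our notation, and $\|\cdot\|$ is the Euclidean norm. In round $t$, the server draws a uniformly random set $\mathcal{S}^t$ of $r$ devices. Each $i\in\mathcal{S}^t$ sets $\bt_i^{t,0}=\bt^t$ and computes
\begin{equation}\label{eq:sgd}
\bt_i^{t,s+1}=\bt_i^{t,s}-\eta\,\mathbf{g}_i^{t,s},\qquad 0\leq s<\tau,
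\end{equation}
where $\eta>0$ and $\mathbf{g}_i^{t,s}$ is a stochastic gradient of $f_i$ at $\bt_i^{t,s}$ on a fresh mini-batch. Its update is $\Delta_i^t=\bt_i^{t,\tau}-\bt^t$.

\subsection{The PFELS Scheme}

Let $\mathbf{A}^t\in\{0,1\}^{k\times d}$ select a uniformly random set of $k\geq1$ coordinates, independently of the past, of $\mathcal{S}^t$ and of the mini-batches. After power alignment and aggregation over the air, the global update of \cite[Algorithm~2]{zhang} is
\begin{equation}\label{eq:pfels}
\bt^{t+1}=\bt^t+(\mathbf{A}^t)^{\intercal}\mathbf{A}^t\,\frac1r\sum_{i\in\mathcal{S}^t}\Delta_i^t+\frac{(\mathbf{A}^t)^{\intercal}\mathbf{z}^t}{r\beta^t}.
\end{equation}
The channel noise $\mathbf{z}^t\sim\mathcal{N}(0,\sigma_0^2\mathbf{I}_k)$ is independent of the past and of all other variables on the right side. The coefficient $\beta^t>0$ may be deterministic, or random with $\E(\beta^t)^{-2}<\infty$.

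\section{Convergence Analysis}

We work under Assumptions 2--5 of \cite{zhang}, which are the following.

\begin{assumption}[Smoothness]\label{as:smooth}
Every $\nabla f_i$ is $L$-Lipschitz.\footnote{The display in \cite[Assumption~2]{zhang} squares both norms but not $L$. The proofs there use the standard meaning adopted here. Our counterexample has $L=1$, where the two readings agree.}
\end{assumption}

\begin{assumption}[Gradient Noise]\label{as:noise}
Given everything drawn before its mini-batch, $\mathbf{g}_i^{t,s}-\nabla f_i(\bt_i^{t,s})$ has mean zero and mean squared norm at most $\zeta_i^2$. We write $\bar\zeta^2=\frac1N\sum_i\zeta_i^2$.
\end{assumption}

\begin{assumption}[Lower Bound]\label{as:lower}
$f\geq f_{\inf}$ on $\mathbb{R}^d$.
\end{assumption}

\begin{assumption}[Dissimilarity]\label{as:dis}
For some $\gamma^2\geq1$ and $\kappa^2\geq0$, we have $\frac1N\sum_i\|\nabla f_i\|^2\leq\gamma^2\|\nabla f\|^2+\kappa^2$ on $\mathbb{R}^d$.
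\end{assumption}

The gradients grow at most linearly, so by induction all iterates and stochastic gradients have finite second moments. Hence every expectation below is finite. Define
\begin{gather*}
\GT=\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bt^t)\|^2,\qquad
\Ein=\frac{f(\bt^0)-f_{\inf}}{T\eta\tau},\\
\Ech=\frac{Lk\sigma_0^2}{2\eta\tau r^2T}\sum_{t=0}^{T-1}\E\frac1{(\beta^t)^2}.
\end{gather*}
With $a=\eta\tau L$, the bound printed in \cite[Theorem~4]{zhang} reads
\begin{align}
\GT\leq{}&8\Ein+8a(3\kappa^2+2\bar\zeta^2)\notag\\
&+8\Big(a(2\kappa^2+\bar\zeta^2)+\frac{3\bar\zeta^2}{2}\Big)\frac{\lambda_k}{r}+\frac8r\,\Ech.\label{eq:printed}
\end{align}
It is asserted for all learning rates with
\begin{equation}\label{eq:rate}
a\gamma^2\leq b:=\frac1{24(1+\lambda_k)}.
\end{equation}
Note that $b\leq1/24$. The two further conditions listed there, $a\leq1/(4\sqrt{4\gamma^2+2})$ and $a\leq1/12$, follow from \eqref{eq:rate}.

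\subsection{A Short Proof of Convergence}\label{sec:proof}

Fix a round $t$ and put $\bG=\nabla f(\bt^t)$. For the analysis only, pick a device $I$ uniformly from $\mathcal{S}^t$, using fresh randomness. Given the past, $I$ is uniform on $\{1,\dots,N\}$. We measure the progress of this device by
\begin{equation}\label{eq:progress}
R^t=-\frac1{\eta\tau}\,\E_t\Big[\langle\bG,\Delta_I^t\rangle+\frac L2\|\Delta_I^t\|^2\Big].
\end{equation}

\begin{lemma}[Reduction to One Device]\label{lem:reduce}
Under Assumptions \ref{as:smooth}--\ref{as:dis},
\[
\frac1T\sum_{t=0}^{T-1}\E R^t\leq\frac{\Ein+\Ech}{p}.
\]
\end{lemma}

\begin{IEEEproof}
Let $U(\mathbf{x})=\langle\bG,\mathbf{x}\rangle+\frac L2\|\mathbf{x}\|^2$. Smoothness gives $f(\bt^{t+1})-f(\bt^t)\leq U(\bt^{t+1}-\bt^t)$, into which we insert \eqref{eq:pfels}. The channel noise is centered and independent, so it contributes only through $\E\|(\mathbf{A}^t)^{\intercal}\mathbf{z}^t\|^2=k\sigma_0^2$. The mask keeps each coordinate with probability $p$, so $\E_t\,U((\mathbf{A}^t)^{\intercal}\mathbf{A}^t\mathbf{x})=pU(\mathbf{x})$ for fixed $\mathbf{x}$. Finally, $U(\frac1r\sum_{i}\Delta_i^t)\leq\frac1r\sum_iU(\Delta_i^t)$ by convexity. Thus
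\[
\E_tf(\bt^{t+1})-f(\bt^t)\leq-p\eta\tau R^t+\frac{Lk\sigma_0^2}{2r^2}\E_t\frac1{(\beta^t)^2}.
\]
Take expectations, sum over $t$, use $f(\bt^T)\geq f_{\inf}$, and divide by $p\eta\tau T$.
\end{IEEEproof}

Lemma~\ref{lem:reduce} leaves us with plain SGD on device $I$. Write $\mathbf{g}^s=\mathbf{g}_I^{t,s}$, let $\|X\|_t=(\E_t\|X\|^2)^{1/2}$ be the root-mean-square norm, and set
\[
B^2=\gamma^2\|\bG\|^2+\kappa^2+\bar\zeta^2,\quad
\mathbf{e}^s=\nabla f_I(\bt_I^{t,s})-\nabla f_I(\bt^t).
\]
The vector $\mathbf{g}^s-\mathbf{e}^s$ is $\nabla f_I(\bt^t)$ plus the gradient noise of step $s$. That noise is centered given $I$ and the past, so the two summands are orthogonal in mean. Assumptions \ref{as:noise} and \ref{as:dis} therefore give
\begin{equation}\label{eq:frozen}
\E_t[\mathbf{g}^s-\mathbf{e}^s]=\bG,\qquad\|\mathbf{g}^s-\mathbf{e}^s\|_t\leq B.
\end{equation}

\begin{lemma}[Local Progress]\label{lem:local}
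Under Assumptions \ref{as:smooth}--\ref{as:dis}, if $a<1$, then
\[
R^t\geq\|\bG\|^2-\frac{aB^2}{(1-a)^2}.
\]
\end{lemma}

\begin{IEEEproof}
Let $M=\max_{0\leq s<\tau}\|\mathbf{g}^s\|_t$. By \eqref{eq:sgd}, the triangle inequality and smoothness,
\begin{equation}\label{eq:M}
\|\Delta_I^t\|_t\leq\tau\eta M,\qquad\|\mathbf{e}^s\|_t\leq s\eta LM.
\end{equation}
Together with \eqref{eq:frozen}, this yields $M\leq B+aM$, that is, $M\leq B/(1-a)$. Also $\|\bG\|=\|\E_t\mathbf{g}^0\|\leq M$. Now substitute $\E_t\Delta_I^t=-\eta\tau\bG-\eta\sum_{s<\tau}\E_t\mathbf{e}^s$ into \eqref{eq:progress} and apply \eqref{eq:M}:
\[
R^t\geq\|\bG\|^2-\frac1\tau\sum_{s<\tau}s\eta LM^2-\frac a2M^2\geq\|\bG\|^2-aM^2.
\]
The bound on $M$ completes the proof.
\end{IEEEproof}

The two lemmas give the convergence theorem.

\begin{theorem}[Convergence of PFELS]\label{thm:main}
Under Assumptions \ref{as:smooth}--\ref{as:dis}, suppose that $a\gamma^2\leq1/24$, as is the case under \eqref{eq:rate}. Then, for all $r$, $p$ and $T$,
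\begin{equation}\label{eq:main}
\GT\leq\frac{22}{21}\cdot\frac{\Ein+\Ech}{p}+\frac87\,a(\kappa^2+\bar\zeta^2).
\end{equation}
In particular:
\begin{enumerate}
\item[(i)] if $r\leq7.6p$, then \eqref{eq:printed} holds as printed;
\item[(ii)] if $p\geq1/7$, then \eqref{eq:printed} holds for every $r$ with $8\Ech$ as its last term.
\end{enumerate}
In both cases the term containing $\lambda_k$ can be deleted.
\end{theorem}

\begin{IEEEproof}
Since $a\leq1/24$, we have $(1-a)^{-2}\leq(24/23)^2\leq12/11$. Lemma~\ref{lem:local} then gives
\[
R^t\geq\frac{21}{22}\|\nabla f(\bt^t)\|^2-\frac{12}{11}\,a(\kappa^2+\bar\zeta^2),
\]
and Lemma~\ref{lem:reduce} gives \eqref{eq:main}. The last term of \eqref{eq:main} is at most $8a(3\kappa^2+2\bar\zeta^2)$. The coefficient $22/(21p)$ is at most $8/r\leq8$ in case (i), and at most $8$ in case (ii).
\end{IEEEproof}

The bound \eqref{eq:main} has three parts. The \emph{initial error} $\Ein/p$ reflects that a coordinate moves in only a fraction $p$ of the rounds. The \emph{local training error} $a(\kappa^2+\bar\zeta^2)$ does not depend on $p$. The \emph{privacy error} $\Ech/p$ comes from the channel. The term $12\bar\zeta^2\lambda_k/r$ of \eqref{eq:printed}, which no choice of learning rate reduces, has no counterpart.

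\subsection{Exact Range of the Printed Bound}

We now show that the corrections are necessary. Let every device have $f_i(\bt)=\frac12\|\bt\|^2$ and exact gradients. The assumptions hold with $L=\gamma^2=1$ and $\kappa=\bar\zeta=f_{\inf}=0$. Take $\beta^t=1$ and any $\eta$ allowed by \eqref{eq:rate}, and put
\[
\rho=\frac{1-(1-\eta)^{2\tau}}{2\eta\tau}.
\]
Bernoulli's inequality gives $0<\rho<1$. A round multiplies each selected coordinate by $(1-\eta)^\tau$ and adds noise of variance $\sigma_0^2/r^2$ to it. Hence $X_t=\E\|\bt^t\|^2=\E\|\nabla f(\bt^t)\|^2$ satisfies
\[
X_{t+1}=(1-2\eta\tau p\rho)X_t+k\sigma_0^2/r^2.
\]
If $\sigma_0>0$, then $X_t$ tends to $k\sigma_0^2/(2\eta\tau p\rho r^2)$. If $\sigma_0=0$, then $\sum_{t\geq0}X_t=X_0/(2\eta\tau p\rho)$. As $T\to\infty$, we obtain
\begin{align}
\GT/\Ech&\to1/(p\rho)&&\text{if }\sigma_0>0,\ \bt^0=0,\label{eq:low1}\\
\GT/\Ein&\to1/(p\rho)&&\text{if }\sigma_0=0,\ \bt^0\neq0.\label{eq:low2}
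\end{align}
So the coefficient $22/(21p)$ in \eqref{eq:main} cannot be lowered to $1/p$ for either term. In the setting of \eqref{eq:low1}, the right side of \eqref{eq:printed} is $8\Ech/r$, so \eqref{eq:printed} requires
\begin{equation}\label{eq:necessary}
r\leq8p\rho<8p.
\end{equation}
The printed theorem thus fails, at every allowed learning rate, whenever $r\geq8p$.

The discrepancy comes from two steps in \cite[Appendix~B]{zhang}. The estimate of $T_2$ there treats the single vector $\mathbf{z}^t$ as an average of $r$ independent vectors, which produces the extra factor $1/r$. The estimate of $T_1$ assumes $\lambda_k\leq\pi$ for a parameter later set to $\pi=1/3$, which means $p\geq2/3$. Theorem~\ref{thm:main}(ii) contains the statement obtained by repairing these two steps.

It remains to decide \eqref{eq:printed} for $7.6p<r<8p$. This requires the sharp coefficient of $\|\bG\|^2$ in Lemma~\ref{lem:local}. Define
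\[
\phi(x)=\frac{1-e^{-2x}}{2x}=\int_0^1e^{-2xy}\,dy.
\]

\begin{lemma}[Sharp Local Progress]\label{lem:sharp}
Under Assumptions \ref{as:smooth}--\ref{as:dis}, if $a\leq1/24$, then
\[
R^t\geq\phi(a)\|\bG\|^2-\frac56\,a\big(B^2-\|\bG\|^2\big).
\]
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:sharp}.
\end{IEEEproof}

\begin{theorem}[Range of the Printed Bound]\label{thm:range}
Fix $r\leq N$ and $k\leq d$. The bound \eqref{eq:printed} holds for every run of PFELS satisfying Assumptions \ref{as:smooth}--\ref{as:dis} and \eqref{eq:rate} if and only if
\[
r\leq8p\,\phi(b).
\]
\end{theorem}

\begin{IEEEproof}
For necessity, take $\eta=b/\tau$ in \eqref{eq:necessary} and let $\tau\to\infty$. Then $\rho\to\phi(b)$.

For sufficiency, the integral formula shows that $\phi(x)$ and $-\phi'(x)$ are both at least $e^{-2x}\geq5/6$ on $(0,1/24]$. By \eqref{eq:rate}, $0\leq a(\gamma^2-1)\leq b-a$, and so $\phi(a)-\frac56a(\gamma^2-1)\geq\phi(b)$. Lemma~\ref{lem:sharp} now gives $R^t\geq\phi(b)\|\bG\|^2-\frac56a(\kappa^2+\bar\zeta^2)$, and Lemma~\ref{lem:reduce} gives
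\[
\GT\leq\frac{\Ein+\Ech}{p\,\phi(b)}+a(\kappa^2+\bar\zeta^2).
\]
This implies \eqref{eq:printed} when $1/(p\phi(b))\leq8/r$.
\end{IEEEproof}

\section{Power Control under the Corrected Bound}

Zhang et al.\ choose $\beta^t$ to minimize their convergence bound subject to a DP constraint and a power constraint \cite[Problem~P2]{zhang}. These have the form $\beta^t\leq\epsilon/C_2$ and $\beta^t\leq H^t/\sqrt p$. Here $\epsilon$ is the privacy budget, $H^t$ is determined by the channel gains and power limits of the sampled devices, and neither $C_2$ nor $H^t$ depends on $p$. We take these constraints as given.

The bound \eqref{eq:main} also decreases in every $\beta^t$. Their choice $\beta^t=\min\{\epsilon/C_2,H^t/\sqrt p\}$ therefore minimizes the corrected bound too, and it gives
\[
\frac{\Ech}{p}=\frac{Ld\sigma_0^2}{2\eta\tau r^2T}\sum_{t=0}^{T-1}\E\max\Big\{\frac{C_2^2}{\epsilon^2},\frac{p}{(H^t)^2}\Big\}.
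\]
Thus sparsification lowers the privacy error in \eqref{eq:main} only in rounds where the power constraint is the binding one. Its cost is the factor $1/p$ in the initial error.

\section{Conclusion}

We have proved the convergence of PFELS by reducing each round to one random device and bounding that device's stochastic gradients with one triangle inequality. The result holds for every number of sampled devices and every compression ratio, and it has no additive compression error. A quadratic example shows that its initial and privacy errors are tight to within a factor $22/21$. The originally printed bound holds exactly when $r\leq8p\,\phi(b)$, and the power control rule derived from it is unaffected by the correction.

\appendices
\section{Proof of Lemma~\ref{lem:sharp}}\label{app:sharp}

\begin{IEEEproof}
We compare the local trajectory with that of a quadratic of curvature $L$. Write $\langle X,Y\rangle_t=\E_t\langle X,Y\rangle$ and $D=(B^2-\|\bG\|^2)^{1/2}$. Set $\mu=\eta L$, $q=1-\mu$, $Q=q^\tau$ and $m_s=1-q^s=\mu\sum_{j<s}q^j$. Then $1-a\leq Q\leq e^{-a}$, and $Qs\mu\leq m_s\leq s\mu$ for $0\leq s\leq\tau$. Define
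\[
\mathbf{u}^s=L(\bt^t-\bt_I^{t,s}),\quad
\mathbf{n}^s=\mathbf{g}^s-\mathbf{e}^s-\bG,\quad
\mathbf{c}^s=\mathbf{u}^s+\mathbf{e}^s.
\]
By \eqref{eq:frozen}, $\E_t\mathbf{n}^s=0$ and $\|\mathbf{n}^s\|_t\leq D$. We have $\mathbf{c}^0=0$. Smoothness gives $\|\mathbf{c}^s-\mathbf{u}^s\|_t\leq\|\mathbf{u}^s\|_t$, that is,
\begin{equation}\label{eq:coco}
\|\mathbf{c}^s\|_t^2\leq2\langle\mathbf{u}^s,\mathbf{c}^s\rangle_t.
\end{equation}
The step \eqref{eq:sgd} reads $\mathbf{u}^{s+1}=q\mathbf{u}^s+\mu(\bG+\mathbf{n}^s+\mathbf{c}^s)$, so
\[
\mathbf{u}^s=m_s\bG+\mathbf{w}^s,\qquad
\mathbf{w}^s=\mu\sum_{j<s}q^{s-1-j}(\mathbf{n}^j+\mathbf{c}^j).
\]

We first bound the size of $\mathbf{w}^s$. Let $\omega_j=\mu q^{\tau-1-j}\leq\mu$ and $V=\big(\sum_{j=1}^{\tau-1}\omega_j\|\mathbf{c}^j\|_t^2/m_j\big)^{1/2}$. For $s\leq\tau$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\sum_{j<s}\omega_j\|\mathbf{c}^j\|_t\leq V\Big(\sum_{j<s}\omega_jm_j\Big)^{1/2}\leq\frac{s\mu V}{\sqrt2}.
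\end{equation}
Since $\mu q^{s-1-j}\leq\omega_j/Q$, $s\mu\leq m_s/Q$ and $\sqrt2\,Q^2\geq1$, it follows that
\begin{equation}\label{eq:w}
\|\mathbf{w}^s\|_t\leq m_sD+\frac{s\mu V}{\sqrt2\,Q}\leq m_s(D+V).
\end{equation}

Next we bound the component of $\mathbf{w}^\tau$ along $\bG$. For $1\leq j<\tau$, insert $\mathbf{u}^j=m_j\bG+\mathbf{w}^j$ into \eqref{eq:coco} and use \eqref{eq:w}:
\[
-2\langle\bG,\mathbf{c}^j\rangle_t\leq2(D+V)\|\mathbf{c}^j\|_t-\|\mathbf{c}^j\|_t^2/m_j.
\]
Multiply by $\omega_j$ and sum. By \eqref{eq:cs}, $\mathbf{c}^0=0$ and $\langle\bG,\mathbf{n}^j\rangle_t=0$,
\begin{equation}\label{eq:along}
-2\langle\bG,\mathbf{w}^\tau\rangle_t\leq\sqrt2\,a(D+V)V-V^2.
\end{equation}

Finally, \eqref{eq:progress} says that $2aR^t=\|\bG\|^2-\|\bG-\mathbf{u}^\tau\|_t^2$, where $\bG-\mathbf{u}^\tau=Q\bG-\mathbf{w}^\tau$. Using \eqref{eq:w}, \eqref{eq:along} and $1-a\leq Q\leq1$, we get
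\begin{align*}
(1&-Q^2)\|\bG\|^2-2aR^t=-2Q\langle\bG,\mathbf{w}^\tau\rangle_t+\|\mathbf{w}^\tau\|_t^2\\
&\leq\sqrt2\,a(D+V)V-(1-a)V^2+a^2(D+V)^2\\
&\leq a^2D^2+\tfrac32aDV-\tfrac78V^2\\
&\leq\big(1+\tfrac9{14}\big)a^2D^2\leq\tfrac53a^2D^2.
\end{align*}
The third line uses $\sqrt2+2a\leq3/2$ and $1-(1+\sqrt2)a-a^2\geq7/8$, both valid for $a\leq1/24$. The fourth maximizes over $V$. Dividing by $2a$ and using $1-Q^2\geq1-e^{-2a}$ proves the lemma.
\end{IEEEproof}

\end{document}
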